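\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[1]{\langle #1\rangle}
\title{Optimal partitions for distribution-dependent concentration inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concentration inequality can be sharpened by splitting the sample space into $k$ cells and centering a statistic at its conditional expectation given the cells of the samples. For a single empirical risk, this divides the variance bound by $k^2$. We determine what the best choice of cells achieves for a Lipschitz function of $N$ empirical risks. Relative to the variance of the losses, the worst-case gain has exact order $\log\log k/\log\log N$. Thus $\exp((\log N)^{\Theta(r)})$ cells are necessary and sufficient to gain a factor of order $r$, for $r$ up to $\sqrt{\log N}$. The lower bound holds for every partition and every center determined by the cells. The upper bound is a non-asymptotic exponential inequality, and for fixed $r$ it needs only polylogarithmically many samples. For the uniform deviation of bounded losses, we show that quasi-polynomially many cells are again necessary and sufficient, although a quadratic gap remains in the exponent.
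\end{abstract}

\section{Introduction}
Generalization bounds usually rest on the concentration of a function $f$ of $n$ independent samples, such as the largest gap between expected and empirical risk over $N$ hypotheses. For losses in $[0,1]$, McDiarmid's inequality \cite{McDiarmid} confines this gap to a window of width $1/\sqrt n$. If the losses have variance at most $\sigma^2$, Talagrand's inequality \cite{Talagrand} narrows the window to $\sigma/\sqrt n$ for large $n$. By the central limit theorem, no general inequality with a deterministic center can do better.

Wu and Zhang \cite{WZ} proposed a random center. They split the range of each sample into $k$ cells and condition on the $\sigma$-algebra $\B$ generated by the cells $j_1,\dots,j_n$ in which the samples fall. If $f$ changes by at most $c_{ij}$ when the $i$th sample moves inside cell $j$, their Theorem 2 reads
\begin{equation}\label{wz}
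\PP(|f-\E(f|\B)|\ge t)\le 2\,\E\exp\Big(-2t^2\Big/\sum_{i=1}^n c_{ij_i}^2\Big).
\end{equation}

Finer cells make (\ref{wz}) tighter, but the cells are taken as given in \cite{WZ}. We ask how far the idea can be pushed when the $k$ cells are chosen optimally and the right-hand side is replaced by any valid bound.

{\bf Main results.} We consider functions of $N$ empirical risks that are $1$-Lipschitz for the maximum norm. Theorem 1 constructs cells that narrow the window to $\sigma/\sqrt{rn}$. Theorem 2 gives learning problems on which no choice of cells does substantially better. Write
\[
\rho=\frac{\log\log k}{\log\log N},\qquad 1\le\rho\le\tfrac12\sqrt{\log N}.
\]
Up to absolute constants, the worst-case value of $\inf_\B\E(f-\E(f|\B))^2$ for large $n$ obeys the following bounds (Corollary 1).
\begin{center}
\begin{tabular}{lcc}
\toprule
Statistics of $N$ losses in $[0,1]$ & Lower bound & Upper bound\\
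\midrule
Lipschitz, in units of $\sigma^2/n$ (with $\sigma\ge1/N$) & $1/\rho$ & $1/\rho$\\
Lipschitz, in units of $1/n$ & $1/(\rho\log 2\rho)$ & $1/\rho$\\
Uniform deviation, in units of $1/n$ & $1/\rho^2$ & $1/\rho$\\
\bottomrule
\end{tabular}
\end{center}

{\bf Motivation.} For one loss, its $k$ level sets give $c_{ij}=1/(kn)$, so partitioning looks very effective. Learning, however, involves many losses at once. Our results show that polynomially many cells then yield only a bounded gain in the worst case. They also show that quasi-polynomially many cells yield any fixed gain, whereas (\ref{wz}) may need exponentially many.

{\bf Outline.} Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 explains why existing inequalities do not answer the question. Section 5 proves the two theorems, Section 6 derives their consequences for learning, and Section 7 concludes.

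\section{Related Work}
McDiarmid's inequality has been extended to differences that are bounded with high probability \cite{Kutin,Combes}, to unbounded differences \cite{Kontorovich,Birrell}, and to distribution-dependent bounds based on R\'enyi divergence \cite{Esposito}. These works do not address the choice of the cells in (\ref{wz}). To our knowledge, the number of cells needed has not been determined before.

The closest results concern approximation by functions of few variables. Friedgut \cite{Friedgut} treated Boolean functions of small total influence. Austin \cite{Austin} treated functions of \emph{independent} coordinates that are Lipschitz for the maximum norm, whereas empirical risks can be arbitrarily correlated. De, Nadimpalli, O'Donnell and Servedio \cite{DNOS} sparsified suprema of correlated Gaussian processes, and Nadimpalli \cite{Nadimpalli} sharpened their bounds. Their error is $\varepsilon$ times the expected supremum, and the size of the sparsifier is at least exponential in a power of $1/\varepsilon$ in the worst case. We need an error below the \emph{fluctuations} of the supremum, which can be $\sqrt{\log N}$ times smaller than its expectation. At that scale we use only polylogarithmically many features, and we assume neither convexity nor Gaussianity.

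Our proofs borrow the following ideas.

$\blacksquare$ The upper bound follows Friedgut's separation of high and low degrees. Choosing features from the covariance of a gradient comes from active subspaces \cite{CDW}. Lemma 3 is a form of global hypercontractivity \cite{KLLM,KLM}, which we prove for completeness.

$\blacksquare$ The hard examples are modeled on the ground state of a $p$-spin glass in an external field, whose fluctuations were studied in \cite{ChenSen}. The estimate of conditional means in Lemma 6 is familiar from distributed estimation \cite{HOW}.

\section{Notations and Definitions}
We use the following conventions.

$\blacksquare$ The letters $C,c$ denote positive absolute constants, and $\mathbb N_n=\{1,\dots,n\}$. For vectors, $|x|$, $|x|_1$ and $|x|_\infty$ are the Euclidean, sum and maximum norms. We write $\|\cdot\|$ for the norm of $L^2(\PP)$ and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

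$\blacksquare$ The samples $X_1,\dots,X_n$ are independent with law $\PP$ on a space $\Omega$. The losses $Q_1,\dots,Q_N:\Omega\to[0,1]$ have variances at most $\sigma^2$, where $0<\sigma\le1$. The empirical risks are $\E_nQ_j=n^{-1}\sum_iQ_j(X_i)$. We assume $N\ge8$ and put $L=\log N>2$.

$\blacksquare$ The centered losses are $h_j=Q_j-\E Q_j$, and $h=(h_1,\dots,h_N)$. The set $K\subset L^2(\PP)$ is the convex hull of the functions $\pm h_j$.

$\blacksquare$ For a bounded function $G$ on $\Omega^n$, let $\Delta_iG$ be $G$ minus its average over the $i$th variable, and let $\Delta_S=\prod_{i\in S}\Delta_i$. In the orthogonal Hoeffding decomposition $G=\sum_{S\subseteq\mathbb N_n}G_S$, we have $\Delta_SG=\sum_{S'\supseteq S}G_{S'}$. We put $G^{\le r}=\sum_{|S|\le r}G_S$ and $T_tG=\sum_Se^{-t|S|}G_S$.

{\bf Definition 1 (Risk statistic)} A risk statistic is a random variable $f=\Phi(\E_nQ_1,\dots,\E_nQ_N)$ with $|\Phi(a)-\Phi(b)|\le|a-b|_\infty$.

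Examples are the \emph{uniform deviation} $\max_j(\E Q_j-\E_nQ_j)$, the minimal penalized training error, and the empirical value of a zero-sum game. Every risk statistic has differences bounded by $1/n$.

{\bf Definition 2 ($k$-cell $\sigma$-algebra \cite{WZ})} For each $i$, take a measurable partition of $\Omega$ into at most $k$ cells. The $\sigma$-algebra recording the cell of each $X_i$ in its own partition is called a $k$-cell $\sigma$-algebra.

We will use these standard inequalities.

{\bf Bounded differences \cite{McDiarmid,BLM}} A function $G$ of independent variables with difference bounds $c_i$ has $\Var\,G\le\frac14\sum c_i^2$ and $\PP(|G-\E G|\ge t)\le2\exp(-2t^2/\sum c_i^2)$.

{\bf Bernstein's inequality for martingales \cite{Freedman}} Let $S$ be a sum of martingale differences bounded by $2$, whose conditional variances sum to at most $v$. Then $\|S\|_q\le C(\sqrt{qv}+q)$ for $q\ge2$.

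{\bf Gaussian concentration \cite{BLM}} A centered $\ell$-Lipschitz function $\chi$ of a standard Gaussian vector has $\E e^{s\chi}\le e^{s^2\ell^2/2}$.

{\bf Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT}} If finite Gaussian vectors $Y,Y'$ have equal means and $\E(Y_a-Y_b)^2\le\E(Y'_a-Y'_b)^2$ for all $a,b$, then $\E\max_aY_a\le\E\max_aY'_a$.

Finally, since $N^{1/L}=e$, any $N$ random variables satisfy
\begin{equation}\label{max}
\E\max_j|Y_j|\le e\max_j\|Y_j\|_L.
\end{equation}

\section{The Limitations of Cellwise Bounds}
One might try to choose cells on which the differences, or at least the variances, of the losses are small. Both approaches can require exponentially many cells.

\subsection{Two cases}
In both examples, $\PP$ is uniform on $\{0,1\}^N$ and $Q_j(z)=z_j$.

{\bf Example 1} Let $f$ be the uniform deviation and $n\ge2$. Suppose a cell contains points $z,z'$ with $z_j=0$ and $z'_j=1$. Place all other samples at the point whose only zero is in position $j$. Replacing $z$ by $z'$ then changes $f$ by $1/n$. So the difference bound is $1/n$ on every cell with more than one point. If $k\le2^{N-1}$, the sum in (\ref{wz}) has mean at least $1/(2n)$, compared with $1/n$ in McDiarmid's inequality.

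{\bf Example 2} For a partition into $k$ cells, Pinsker's inequality and subadditivity of entropy give $\sum_j\Var\,\E(z_j|\text{cell})\le\frac12\log k$. Some loss therefore keeps a mean conditional variance of at least $1/4-(\log k)/(2N)$. Halving the variance term in a conditional use of Talagrand's inequality requires $k\ge e^{N/4}$.

{\bf Note 1} Each $\E_nQ_j$ is itself a risk statistic. Example 2 thus shows that a small partition must be adapted to $\Phi$, and not only to the losses.

\subsection{Assumptions}
Throughout, the integer $r\ge1$ measures the desired gain, and $C_0,N_0$ are sufficiently large absolute constants. The first assumption is for the upper bound and the second for the lower bound.

{\bf Assumption 1 (Enough samples)} We have $n\ge L^{C_0r}\sigma^{-12}$.

{\bf Assumption 2 (Few cells)} We have $N\ge N_0$, $r\le\sqrt L$ and $\log k\le L^r$.

\section{Concentration with Optimally Chosen Cells}

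\subsection{The upper bound}
Call $G$ an \emph{$s$-sample statistic} if $G=\Psi(\sum_{i\le s}h(X_i))$, where $\Psi$ is $1$-Lipschitz for the maximum norm. Such a function is symmetric and has differences bounded by $1$. Freezing some samples leaves a statistic of the same kind. If $f$ is a risk statistic, then $F=nf$ is an $n$-sample statistic.

The first lemma says that the average effect of one sample is nearly a convex combination of the $\pm h_j$. It requires no smoothness of $\Psi$.

{\bf Lemma 1} Let $G$ be an $s$-sample statistic and $\pi(z)=\E(G|X_1=z)-\E G$. Then
\[
\mathrm{dist}(\pi,K)^2\le C(L^2/s)^{1/6}.
\]

{\bf Proof} Let $a$ be the point of $K$ nearest to $\pi$, and put $g=\pi-a$. Since $|\pi|,|a|\le1$ and $0\in K$, we have $|g|\le2$, $\|g\|\le1$ and $\E g=0$. So we may assume $s\ge L^2$. The nearest point maximizes $\ip{\cdot,g}$ over $K$, and hence
\begin{equation}\label{sep}
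\|g\|^2=\ip{\pi,g}-\max_j|\ip{h_j,g}|.
\end{equation}

Put $\delta=L^{1/3}s^{-2/3}\le s^{-1/2}\le1/2$, and let $X'_1,\dots,X'_s$ be independent with law $(1+\delta g)\PP$. Their joint density is $1+\delta\sum_ig(X_i)+R$, where $\E R=0$ and
\[
\E R^2=(1+\delta^2\|g\|^2)^s-1-s\delta^2\|g\|^2\le(s\delta^2)^2.
\]
Since $\Var\,G\le s$, it follows that
\[
\E G(X')-\E G(X)\ge s\delta\ip{\pi,g}-s^{3/2}\delta^2.
\]

Now couple the pairs $(X_i,X'_i)$ independently, so that each pair differs with probability at most $\delta$. The variable $h_j(X'_i)-h_j(X_i)$ is bounded by $1$, has mean $\delta\ip{h_j,g}$, and has variance at most $\delta$. The Lipschitz property, Bernstein's inequality and (\ref{max}) give
\[
\E G(X')-\E G(X)\le s\delta\max_j|\ip{h_j,g}|+C(\sqrt{s\delta L}+L).
\]
By (\ref{sep}), $\|g\|^2\le\sqrt s\,\delta+C\sqrt{L/(s\delta)}+CL/(s\delta)\le C(L^2/s)^{1/6}$. \hfill$\square$

{\bf Lemma 2} For an $s$-sample statistic $G$ and $q\ge2$,
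\[
\|G-\E G\|_q\le C\Big(\sqrt{q(s\sigma^2+L^{1/3}s^{5/6})}+q\Big).
\]

{\bf Proof} Given the past, the $i$th increment of the Doob martingale is the function $\pi(X_i)$ of an $(s-i+1)$-sample statistic. It is bounded by $1$. By Lemma 1, its conditional variance is at most $2\sigma^2+C(L^2/(s-i+1))^{1/6}$. Sum over $i$ and apply Bernstein's inequality. \hfill$\square$

{\bf Lemma 3 (cf.\ \cite{KLLM,KLM})} Let $\psi=\psi^{\le r}$ be bounded. Suppose that $\|\Delta_S\psi(x_S,\cdot)\|_2\le\beta$ for every set $S$, including $\emptyset$, and all values $x_S$ of the variables in $S$. Then $\|\psi\|_q\le(4q)^r\beta$ for $q\ge2$.

{\bf Proof} Put $\gamma=e^{-t}=1/(2q)$. Let $a$ be a vector and $Y$ a bounded centered random vector in a Hilbert space. We have $(\|a\|+\gamma\|Y\|)^{q-2}\le2(\|a\|^{q-2}+\|Y\|^{q-2})$. Taylor's formula therefore gives
\begin{align*}
\E\|a+\gamma Y\|^q&\le\|a\|^q+\tfrac12q^2\gamma^2\,\E\big[(\|a\|+\gamma\|Y\|)^{q-2}\|Y\|^2\big]\\
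&\le(\|a\|^2+\E\|Y\|^2)^{q/2}+\E\|Y\|^q.
\end{align*}
By induction on the number of variables, every bounded $G$ satisfies
\[
\|T_tG\|_q^q\le\sum_S\E\|\Delta_SG(X_S,\cdot)\|_2^q.
\]
Indeed, apply $T_t$ in the last variable, freeze that variable, and use the induction hypothesis. For fixed $S$ and $x_S$, the resulting term has the form $\|a+\gamma Y\|^q$, where $Y$ depends on the last variable. The inequality above bounds its mean by the terms for $S$ and $S\cup\{n\}$.

Take $G=T_{-t}\psi$. For fixed $x_S$, the components $\psi_{S'}(x_S,\cdot)$ with $S'\supseteq S$ are orthogonal. Consequently,
\[
\|\psi\|_q^q\le\gamma^{-rq}\beta^{q-2}\sum_S\|\Delta_S\psi\|_2^2\le\gamma^{-rq}\beta^{q-2}2^r\|\psi\|_2^2\le\gamma^{-rq}2^r\beta^q.
\]
This proves the lemma. \hfill$\square$

We now choose the cells. They determine the low-degree part of $F$ almost exactly.

{\bf Lemma 4} Let $F$ be an $n$-sample statistic, and let Assumption 1 hold. There is a partition into at most $(2/\sigma)^{L^{C_0r}}$ cells, the same for every coordinate, such that
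\[
\|F^{\le r}-\E(F^{\le r}|\B)\|_2\le e^{-r}\sigma\sqrt n.
\]

{\bf Proof} Put $\tau=(40L)^{-r}/20$ and $s=\lfloor n/(2r)\rfloor$. By Assumption 1, the distance in Lemma 1 is at most $\tau\sigma$, and $2^r\sqrt{r/(n-r)}\le\tau\sigma$. Regard $D=\Delta_1F^{\le r}$ as a function of the first variable. It is then a random element of $L^2(\PP)$, depending on $X_2,\dots,X_n$.

\emph{Step 1: testing against the losses.} We claim that every fixed orthogonal projection $A$ of $L^2(\PP)$ satisfies
\begin{equation}\label{test}
\E\|AD\|^2\le2\,\E\max_j|\ip{h_j,AD}|+2\tau\sigma\,\E\|AD\|.
\end{equation}
Freeze $X_{s+1},\dots,X_n$. The function in Lemma 1 is then $\pi=\sum_{S\cap\mathbb N_s=\{1\}}F_S$. Orthogonality in $X_2,\dots,X_n$ gives
\[
\E\ip{\pi,AD}=\sum_{S\cap\mathbb N_s=\{1\},\,|S|\le r}\E\|AF_S\|^2,\qquad
\E\|AD\|^2=\sum_{S\ni1,\,|S|\le r}\E\|AF_S\|^2.
\]
By symmetry, each term depends only on $|S|$. Among the sets of a given size in the second sum, a fraction at least $1-rs/n\ge1/2$ occurs in the first. Hence $\E\|AD\|^2\le2\E\ip{\pi,AD}$. Since $\pi$ is within $\tau\sigma$ of $K$, this proves (\ref{test}). Taking $A$ to be the identity gives $\E\|D\|^2\le4\sigma\E\|D\|$, so $\E\|D\|^2\le16\sigma^2$.

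\emph{Step 2: the partition.} Diagonalize $\E(D\otimes D)=\sum_a\varphi_a\otimes\varphi_a$, with orthogonal $\varphi_a$ and eigenvalues $\|\varphi_a\|^2>0$. Call $a$ large if $\|\varphi_a\|\ge\tau\sigma$. By Step 1, at most $16/\tau^2$ indices are large.

For fixed $z$, the variable $D(z)$ is an orthogonal projection of $\Delta_1F(z,\cdot)$, so $\E D(z)^2\le1$. Applying Cauchy--Schwarz to the eigenvalue equation $\|\varphi_a\|^2\varphi_a(z)=\E[D(z)\ip{D,\varphi_a}]$ shows that $|\varphi_a|\le1$.

Cut $[-1,1]$ into intervals of length at most $\tau^2\sigma/4$. Define the cells by recording the interval of $\varphi_a(z)$ for every large $a$. Their number is at most
\[
\big(9/(\tau^2\sigma)\big)^{16/\tau^2}\le(2/\sigma)^{L^{C_0r}}.
\]
Let $\Pi$ be averaging over the cells, and take $A=\mathrm{Id}-\Pi$. Then $\|A\varphi_a\|\le\tau^2\sigma/4$ for large $a$. Treating large and small indices separately, we find that $\psi_j=\ip{h_j,AD}$ satisfies
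\[
\E\psi_j^2=\sum_a\ip{Ah_j,\varphi_a}^2\le\frac{16}{\tau^2}\cdot\sigma^2\cdot\frac{\tau^4\sigma^2}{16}+\tau^2\sigma^2\|Ah_j\|^2\le2\tau^2\sigma^4.
\]

\emph{Step 3: all losses at once.} Fix $S\subseteq\{2,\dots,n\}$ with $1\le|S|<r$, and fix $x_S$. The function $H=\Delta_SF(x_S,\cdot)$ is bounded by $2^r$ and symmetric in its remaining variables. Therefore
\[
\|\Delta_1H^{\le r-|S|}\|_2^2\le\frac r{n-r}\|H\|_2^2\le\tau^2\sigma^2.
\]
Since $\Delta_S\psi_j(x_S,\cdot)=\ip{Ah_j,\Delta_1H^{\le r-|S|}}$, its $L^2$ norm is at most $\tau\sigma^2$. For $|S|\ge r$ it vanishes. So Lemma 3 applies to $\psi_j$ with $\beta=2\tau\sigma^2$ and $q=L$. By (\ref{max}) and (\ref{test}),
\[
\E\|AD\|^2\le4e(4L)^r\tau\sigma^2+8\tau\sigma^2\le10^{-r}\sigma^2.
\]
Finally, $\E(\cdot|\B)$ is the product of the commuting projections $\Pi_i$, where $\Pi_i$ applies $\Pi$ to the $i$th variable. Hence
\[
\|F^{\le r}-\E(F^{\le r}|\B)\|_2^2\le\sum_i\|(\mathrm{Id}-\Pi_i)F^{\le r}\|_2^2=n\,\E\|AD\|^2,
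\]
and the lemma follows. \hfill$\square$

{\bf Theorem 1} Let $f$ be a risk statistic, and let Assumption 1 hold. There is a partition of $\Omega$ into at most $(2/\sigma)^{L^{C_0r}}$ cells, the same for every coordinate, such that for all $t>0$,
\begin{equation}\label{main}
\PP(|f-\E(f|\B)|\ge t)\le2\exp\big(-ct\sqrt{rn}/\sigma\big).
\end{equation}

{\bf Proof} Apply Lemma 4 to $F=nf$, and write $RG=G-\E(G|\B)$. The operator $R$ commutes with the Hoeffding projections. Its norm is at most $2$ on $L^q$. By Markov's inequality, it suffices to show that
\begin{equation}\label{mom}
\|RF\|_q\le C\sigma q\sqrt{n/r}\qquad(q\ge2).
\end{equation}
Assumption 1 gives $L^{1/3}n^{5/6}\le n\sigma^2/r$ and $n\sigma^2\ge r^2$. For $q>r$, (\ref{mom}) therefore follows directly from Lemma 2. Suppose from now on that $2\le q\le r$.

The function $T_tF$ is the mean of $\E(F|X_i,\,i\notin I)$ over a random set $I$ that contains each index independently with probability $1-e^{-t}\le t$. Applying Lemma 2 conditionally and then Jensen's inequality, we get
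\begin{equation}\label{noise}
\|F-T_tF\|_{q'}\le C\sigma\sqrt{q'tn}\qquad(t\ge1/r,\ 2\le q'\le2r).
\end{equation}
For $t\ge1$, the same bound holds for $F-\E F$.

Put $t_\ell=2^\ell q/r$, and let $\ell_*\ge0$ be the first index with $t_{\ell_*}\ge1$. Define
\[
G_\ell=T_{t_\ell}(F-T_{t_\ell}F)\quad(\ell<\ell_*),\qquad G_{\ell_*}=T_{t_{\ell_*}}(F-\E F).
\]
Then $F-\E F=(F-T_{t_0}F)+\sum_{\ell\le\ell_*}G_\ell$. The first term obeys the required bound by (\ref{noise}), which also gives $\|RG_\ell\|_{2q}\le C\sigma\sqrt{qt_\ell n}$.

Each Hoeffding component of $G_\ell$ is that of $F$ multiplied by a number in $[0,1]$. Use Lemma 4 on degrees at most $r$, and (\ref{noise}) on higher degrees. Since $1/r\le t_\ell\le2$, we obtain
\[
\|RG_\ell\|_2\le e^{-r}\sigma\sqrt n+Ce^{-rt_\ell}\sigma\sqrt{t_\ell n}\le Ce^{-rt_\ell/4}\sigma\sqrt{t_\ell n}.
\]
H\"older's inequality between $L^2$ and $L^{2q}$ puts weight $1/(q-1)$ on the $L^2$ norm. Thus
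\[
\|RG_\ell\|_q\le C\sigma\sqrt{qt_\ell n}\,e^{-rt_\ell/(4q)}=C\sigma q\sqrt{n/r}\;2^{\ell/2}e^{-2^\ell/4}.
\]
Summing over $\ell$ proves (\ref{mom}). \hfill$\square$

\subsection{The lower bound}
In our examples, one part of the data selects a direction in a space of tensors. The statistic then responds to the other part of the data in that direction. The cells are fixed beforehand, and too many directions are possible for them to capture the selected one.

Let Assumption 2 hold, and set
\[
p=24r,\quad\epsilon=\frac1{500p},\quad M=1+\big\lceil\sqrt{\log(1/\epsilon)}\,\big\rceil,\quad m=\Big\lfloor\frac L{2\log(3/\epsilon)}\Big\rfloor.
\]
Since $N_0$ is large, $25pL^{1/3}\le m\le L$ and $e^{-m/4}\le\epsilon$. Let $U$ consist of the points $u$ of the grid $(\epsilon\mathbb Z\cap[-1,1])^m$ with $|u|\ge\sqrt m/5$. For $u\in U$, put $\hat u=u/|u|$ and $\phi(u)=\hat u^{\otimes p}$. Projection onto the ball of radius $\sqrt m/5$ is a contraction, so
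\begin{equation}\label{phi}
|\phi(u)-\phi(u')|^2=2(1-\ip{\hat u,\hat u'}^p)\le p|\hat u-\hat u'|^2\le25p|u-u'|^2/m.
\end{equation}

A sample $X=(\xi,\xi',\zeta)$ has three independent parts. The vectors $\xi,\xi'$ are uniform on the $2m$ signed coordinate vectors of $\mathbb R^m$, and $\zeta$ is standard Gaussian in $(\mathbb R^m)^{\otimes p}$. Put $g_u(\zeta)=\sin\ip{\zeta,\phi(u)}$ and
\[
y=\sqrt{\frac mn}\sum_i\xi_i,\qquad y'=\sqrt{\frac mn}\sum_i\xi'_i,\qquad W(u)=\frac1{\sqrt n}\sum_ig_u(\zeta_i).
\]

{\bf Example 3 (An empirical game)} Let $\theta=1/(10\sqrt p)$ and $\lambda=1/2$. Define
\begin{gather*}
V=\{v\in\mathbb Z^m:|v|\le3\sqrt m,\ |v|_\infty\le M\},\\
V_u=\{v\in V:u_lv_l\le0\text{ whenever }|u_l|=1\}.
\end{gather*}
For $u\in U$ and $v\in V$, take the loss $Q_{u,v}=\frac12+(\theta g_u(\zeta)-\ip{v,\xi})/(4M)$. Its variance is at most $10/(16M^2)$, so we may take $\sigma=1/M$. Let
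\[
f=\max_{u\in U}\min_{v\in V_u}\Big(\E_nQ_{u,v}-\frac12+\frac{\ip{v,u}}{4M\sqrt{mn}}\Big).
\]
Put $Z=4M\sqrt n\,f$ and $\Lambda(u)=\min_{v\in V_u}\ip{v,u-y}$.

{\bf Example 4 (A uniform deviation)} Let $\theta=1/(100p)$ and $\lambda=|y'|_1/m$. For $u\in U$ and $v\in\{-1,1\}^m$, take the loss
\[
Q_{u,v}=\frac12-\frac16\Big(\theta g_u(\zeta)+\ip{u,\xi}+(1-|u|^2/m)\ip{v,\xi'}\Big).
\]
Let $f$ be the uniform deviation. Put $Z=6\sqrt n\,f$ and $\Lambda(u)=\ip{u,y}+\lambda(m-|u|^2)$.

In both examples the losses lie in $[0,1]$. There are at most $(3/\epsilon)^{2m}\le N$ of them, and we repeat some to get exactly $N$. Moreover, $f$ is a risk statistic and
\[
Z=\max_{u\in U}\big(\theta W(u)+\Lambda(u)/\sqrt m\big).
\]
When $\lambda\ge1/2$, let $u^0$ be the grid point nearest to $y/(2\lambda)$, with ties in each coordinate broken toward zero. Let $\mathcal E$ be the event that $\lambda\ge1/2$ and $u^0\in U$. Define $J=W(u^0)$ on $\mathcal E$, and $J=0$ otherwise. The next two lemmas show that $Z$ is correlated with $J$, while the cells reveal almost nothing about $J$.

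{\bf Lemma 5} In both examples, $\E(ZJ)\ge\theta/15$ for all sufficiently large $n$.

{\bf Proof} \emph{Step 1: the Gaussian limit.} The vector $(y,y',W)$ converges in law to a Gaussian vector with independent parts. In the limit, $y,y'$ are standard and $W$ has covariance
\[
\kappa(u,u')=\E g_ug_{u'}=e^{-1}\sinh\ip{\phi(u),\phi(u')}\ge\tfrac13\ip{\phi(u),\phi(u')}.
\]
The inequality uses that $p$ is even. As a function of $(y,y',W)$, the product $ZJ$ has at most quadratic growth and is continuous almost everywhere for the limit law. Fourth moments of $(y,y',W)$ are bounded in $n$. It therefore suffices to prove $\E(ZJ)\ge\theta/12$ in the limit.

A standard normal variable has mean absolute value in $(1/2,1)$, and exceeds $2$ in absolute value with probability greater than $1/25$. Since $m$ is large, the law of large numbers gives $\PP(\mathcal E)\ge1/2$. Fix $(y,y')$ in $\mathcal E$ for the rest of the proof, and let $u^*$ attain the maximum defining $Z$. We will show that
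\begin{equation}\label{near}
\E|u^*-u^0|^2\le20\epsilon m=m/(25p).
\end{equation}
Together with (\ref{phi}), this gives $\E\ip{\phi(u^*),\phi(u^0)}\ge1/2$. Gaussian integration by parts then yields $\E[ZW(u^0)]=\theta\,\E\kappa(u^*,u^0)\ge\theta/6$, as required.

\emph{Step 2: comparison with a linear process.} For $u\in U$, write $w=u^0-u$. By optimality,
\[
\theta\sqrt m\,(W(u^*)-W(u^0))+\Lambda(u^*)-\Lambda(u^0)\ge0.
\]
Add $|u^*-u^0|^2/4$ to both sides and bound the left side by its maximum over $U$. Since the sine is $1$-Lipschitz, (\ref{phi}) bounds the increments of $W$. The Sudakov--Fernique inequality gives
\begin{equation}\label{sf}
\tfrac14\E|u^*-u^0|^2\le\E\max_{u\in U}\Big(5\theta\sqrt p\,\ip{G,w}+\tfrac14|w|^2+\Lambda(u)-\Lambda(u^0)\Big),
\end{equation}
where $G$ is standard Gaussian in $\mathbb R^m$. It remains to bound the right side by $5\epsilon m$.

Write $y/(2\lambda)=u^0+a+b$, where $b$ is the excess over the cube $[-1,1]^m$ and $|a|_\infty\le\epsilon/2$. If $b_l\ne0$, then $u^0_l=\mathrm{sign}\,b_l$. In particular, $w_lb_l\ge0$ for every $l$. Also $|w|_\infty\le2$.

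\emph{Step 3: Example 4.} Since $u^0$ is a nearest grid point and $\lambda\ge1/2$,
\[
\Lambda(u^0)-\Lambda(u)=\lambda\big(|w+a+b|^2-|a+b|^2\big)\ge\tfrac12|w|^2-\epsilon m.
\]
The maximum in (\ref{sf}) is therefore at most $25\theta^2p|G|^2+\epsilon m$. Its mean is $m/(400p)+\epsilon m\le5\epsilon m$.

\emph{Step 4: Example 3.} Here $-\Lambda(u)=\max_{v\in V_u}\ip{v,w+a+b}$, and $|\ip{v,a}|\le\frac32\epsilon m$ for all $v\in V$. Every $v\in V_{u^0}$ has $\ip{v,b}\le0$, so $-\Lambda(u^0)\le\frac32\epsilon m$.

For any $v\in V$, the vector $v'$ with coordinates $|v_l|\,\mathrm{sign}\,w_l$ belongs to $V_u$. It satisfies $\ip{v',b}\ge0$ and $\ip{v',w}\ge\ip{v,w}$. Hence
\[
\Lambda(u^0)-\Lambda(u)\ge\ip{x,w}-3\epsilon m\qquad\text{for all }x\in\mathrm{conv}\,V.
\]
Rounding each coordinate up or down shows that $\mathrm{conv}\,V$ contains every $x$ with $|x|\le2\sqrt m$ and $|x|_\infty\le M$.

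Let $G'=0$ if $|G|>2\sqrt m$. Otherwise, obtain $G'$ from $G$ by setting to zero the coordinates that exceed $2(M-1)$ in absolute value. We may take $x=G'/2+w/4$. Since $5\theta\sqrt p=1/2$, the maximum in (\ref{sf}) is at most $|G-G'|_1+3\epsilon m$. By Cauchy--Schwarz and the bound $\PP(|G|>2\sqrt m)\le e^{-m/2}$,
\[
\E|G-G'|_1\le me^{-2(M-1)^2}+me^{-m/4}\le2\epsilon m.
\]
This proves (\ref{near}) in both examples. \hfill$\square$

Given a $k$-cell $\sigma$-algebra $\B$, we enlarge it as follows. For each $i$, each of the $4m^2$ values of $(\xi_i,\xi'_i)$ induces a partition of the range of $\zeta_i$. Their common refinement has at most $k^{4m^2}$ cells. Let $\B'\supseteq\B$ record all the $\xi_i,\xi'_i$ and the refined cell of each $\zeta_i$.

{\bf Lemma 6} Under Assumption 2, $\|\E(J|\B')\|_2\le1/30$ for every $n$.

{\bf Proof} Put $\nu(u)=\PP(\mathcal E,\,u^0=u)$, and let $\Pi_i$ average over the refined cells of $\zeta_i$. The $g_u$ are centered, so independence gives
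\begin{equation}\label{cond}
\|\E(J|\B')\|_2^2=\frac1n\sum_i\sum_u\nu(u)\|\Pi_ig_u\|^2.
\end{equation}

The measure $\nu$ is invariant under sign changes of the coordinates. Also $\sum_l\hat u_l^2(\hat u'_l)^2\le25/m$ for $u,u'\in U$. Khintchine's inequality, with constant $(2p-1)!!\le p^p$, yields
\[
\sum_{u,u'}\nu(u)\nu(u')\ip{\hat u,\hat u'}^{2p}\le(25p/m)^p\le L^{-8r}.
\]
The left side is the squared Hilbert--Schmidt norm of $\sum_u\nu(u)\phi(u)\otimes\phi(u)$. So this operator has norm at most $\alpha=L^{-4r}$.

Fix a refined cell $A$ of positive probability. Put $b_u=\E(g_u|A)$ and $B^2=\sum_u\nu(u)b_u^2$. The function $\chi=\sum_u\nu(u)b_ug_u$ is centered. Its derivative in any unit direction $z$ is at most $\sum_u\nu(u)|b_u\ip{\phi(u),z}|\le B\sqrt\alpha$. Jensen's inequality and Gaussian concentration give $\PP(A)e^{s\E(\chi|A)}\le e^{s^2B^2\alpha/2}$. Since $\E(\chi|A)=B^2$, the choice $s=1/\alpha$ shows that
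\[
B^2\le2\alpha\log(1/\PP(A)).
\]
Average this over the cells, whose entropy is at most $4m^2\log k$. Then (\ref{cond}) is at most $8\alpha m^2\log k\le8L^{2-3r}\le8/L$. This is below $1/900$ for large $N_0$. \hfill$\square$

{\bf Theorem 2} Let Assumption 2 hold. There is $n_0=n_0(N,r)$ such that the following statements hold for all $n\ge n_0$, all $k$-cell $\sigma$-algebras $\B$, and all $\B$-measurable random variables $Y$.

(a) The risk statistic of Example 3 has $\sigma\ge c/\sqrt{\log2r}$, and
\[
\PP\Big(|f-Y|\ge\frac{c\sigma}{\sqrt{rn}}\Big)\ge c.
\]

(b) The uniform deviation of Example 4 satisfies
\[
\PP\Big(|f-Y|\ge\frac c{r\sqrt n}\Big)\ge c.
\]

{\bf Proof} Changing one $\zeta_i$ changes $Z$ by at most $2\theta/\sqrt n$. Let $\bar Z$ be the conditional mean of $Z$ given all the $\xi_i,\xi'_i$. Then $\|Z-\bar Z\|_2\le\theta$, $\E(\bar ZJ)=0$ and $\|J\|_2\le1$. By Lemmas 5 and 6,
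\begin{align*}
\theta/15\le\E(ZJ)&=\E[(Z-\E(Z|\B'))J]+\E[(Z-\bar Z)\E(J|\B')]\\
&\le\|Z-\E(Z|\B')\|_2+\theta/30.
\end{align*}
Let $Z'$ be a conditionally independent copy of $Z$ given $\B'$. We have shown that $\E(Z-Z')^2\ge2(\theta/30)^2$. Given $\B'$, the $\zeta_i$ remain independent, so McDiarmid's inequality gives $\E(Z-Z')^4\le C\theta^4$. The Paley--Zygmund inequality now yields $\PP(|Z-Z'|\ge\theta/30)\ge c$.

For any $\B'$-measurable $Y'$, the variables $Z-Y'$ and $Z'-Y'$ have the same law. Hence $\PP(|Z-Y'|\ge\theta/60)\ge c/2$. Rescaling from $Z$ to $f$ proves both statements. \hfill$\square$

{\bf Note 2} The two theorems have the following scope.

$\blacksquare$ Theorem 2 bounds the actual deviations from below. It therefore limits every improvement of (\ref{wz}), whatever its proof and whichever $\B$-measurable center it uses. The threshold $n_0$ comes from the central limit theorem and does not depend on the cells.

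$\blacksquare$ As in \cite{WZ}, the center in Theorem 1 is random and depends on $\PP$. Our cells also depend on $\PP$, $\Phi$ and $n$. We prove that the scale $\sigma/\sqrt{rn}$ in (\ref{main}) is optimal, but make no such claim about the shape of the tail.

\section{Applications in Statistical Learning Theory}
We first determine the gain available from a given number of cells. Put
\[
\mathcal V(f,k)=n\inf_\B\E(f-\E(f|\B))^2,
\]
where the infimum is over $k$-cell $\sigma$-algebras. Define
\[
\Gamma_1=\sup\ \limsup_{n\to\infty}\ \sup_f\ \mathcal V(f,k)/\sigma^2.
\]
The inner supremum is over risk statistics. The outer one is over all $\sigma\in[1/N,1]$, all distributions, and all families of $N$ losses with variances at most $\sigma^2$. Let $\Gamma_2$ be the same quantity with $\sigma=1$, which is McDiarmid's normalization. Let $\Gamma_3$ be $\Gamma_2$ with $f$ restricted to the uniform deviation.

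{\bf Corollary 1} Let $N\ge N_0$, and suppose that $\rho=\log\log k/\log\log N$ lies in $[1,\frac12\sqrt L]$. Then
\[
\frac c\rho\le\Gamma_1\le\frac C\rho,\qquad
\frac c{\rho\log2\rho}\le\Gamma_2\le\frac C\rho,\qquad
\frac c{\rho^2}\le\Gamma_3\le\frac C\rho.
\]

{\bf Proof} We have $\log k=L^\rho$. The lower bounds follow from Theorem 2 with $r=\lceil\rho\rceil$. For the upper bounds it suffices to treat $\Gamma_1$, since $\Gamma_3\le\Gamma_2\le\Gamma_1$. If $\rho\ge C_0+2$, apply Theorem 1 with $r=\lfloor(\rho-2)/C_0\rfloor\ge c\rho$. It uses at most $k$ cells because $\log(2/\sigma)\le L^2$. For smaller $\rho$, use the trivial partition and Lemma 2. \hfill$\square$

In particular, if $k$ is a fixed power of $N$, then $\rho$ is bounded. No inequality based on such a partition can improve on McDiarmid's scale for all uniform deviations by more than a constant factor.

The upper bound also extends to infinite hypothesis classes.

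{\bf Corollary 2} Let $f$ be the uniform deviation of a countable class of $\{0,1\}$-valued losses of VC dimension $d\ge2$. Let $r\le d$ and $n\ge d^{Cr}$. There is a partition into at most $\exp(d^{Cr})$ cells such that
\[
\E|f-\E(f|\B)|\le C/\sqrt{rn}.
\]

{\bf Proof} Put $\delta=d^{-2}$. By \cite{Haussler}, the class has a $\delta$-net in $L^2(\PP)$ of size at most $(C/\delta)^{Cd}$. Let $f_0$ be the uniform deviation over this net.

Consider the sets $\{Q>Q'\}$, where $Q,Q'$ belong to the class and $\|Q-Q'\|\le\delta$. They have probability at most $\delta^2$ and form a class of VC dimension at most $Cd$. By \cite[Theorem 13.7]{BLM}, their expected maximal absolute deviation is at most $C\delta\sqrt{d\log(e/\delta)/n}$ once $n\ge Cd\delta^{-2}\log(e/\delta)$. Hence $\E|f-f_0|\le C/\sqrt{rn}$. Now apply Theorem 1 to $f_0$, with $\sigma=1$ and $L\le d^C$. \hfill$\square$

{\bf Note 3} The class in Examples 1 and 2 has VC dimension $\lfloor\log_2N\rfloor$. For a fixed gain, cellwise bounds can therefore require a number of cells doubly exponential in $d$. Corollary 2 needs only the exponential of a polynomial in $d$.

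\section{Conclusion}
We have determined how much partitioning can sharpen the concentration of Lipschitz statistics of $N$ empirical risks. Relative to the variance of the losses, the best $k$ cells gain a factor of order $\log\log k/\log\log N$ in the worst case. For the uniform deviation, a fixed large gain $r$ requires $\log k$ between $(\log N)^{c\sqrt r}$ and $(\log N)^{Cr}$. We have not closed this gap. The upper bound makes no use of the convexity of a maximum, and it remains open whether convexity lowers the exponent to order $\sqrt r$.

\end{document}
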